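\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\title{A uniformly stable divergence-free spectral-element method for curl-curl and Stokes equations on unstructured hexahedral meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the divergence-free spectral method of Qin, Sheng and Yang from one cube to every conforming, shape-regular mesh of trilinear hexahedra on a Lipschitz polyhedron. For each degree $N\ge7$, and for slip or no-slip boundary conditions, we construct an $H^1$-conforming space of Piola-mapped tensor-product polynomials whose divergence is an explicit pressure space. We prove that the inf-sup constant of this pair is bounded below independently of both the mesh size $h$ and $N$. Interior faces need not be planar, no element is subdivided, and no condition is placed on singular edges or vertices. The pointwise divergence-free subspace approximates solenoidal fields in $H^{s+1}$ with $H^1$-error $O((h/N)^s)$ for integers $2\le s\le N-2$. On general meshes the order $N-2$ in $h$ is the best possible for these polynomials. We obtain quasi-optimal schemes for the Stokes problem on Lipschitz polyhedra and for the curl-curl problem on convex polyhedra, including nonresonant indefinite problems once $h/N$ is small. Given a uniform preconditioner for the standard spectral-element Laplacian, we also obtain a Krylov solver whose convergence rate is independent of $h$ and $N$.
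\end{abstract}

\section{Introduction}
Magnetic inductions and incompressible velocities are solenoidal, and simulations in electromagnetics, plasma physics and fluid mechanics are more reliable when the discrete fields are solenoidal too \cite{JLMNR}. Qin, Sheng and Yang \cite{QSY} gave a spectral method with this property for the curl-curl equation on a square or a cube. Their trial functions are tensor-product polynomials with zero divergence at every point, and their solver rests on fast diagonalization. They close by proposing an extension to unstructured meshes by spectral elements. We carry out this extension in three dimensions for trilinear hexahedra, and treat the Stokes equations at the same time.

There are three obstacles. Firstly, a conforming piecewise smooth field must be continuous, whereas the Piola transform, which is needed to preserve the divergence, keeps only the normal component continuous. Secondly, the divergence of a continuous field is constrained along mesh edges, and these constraints change near special configurations, as they do near the singular vertices of \cite{SV}. Finally, stability must not deteriorate with the degree. For the classical $\cQ_N$--$\cQ_{N-2}$ pair, the three-dimensional inf-sup constant decays like $N^{-1}$ \cite{SS}.

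Conforming divergence-free elements have been studied mostly on simplices, beginning with Scott and Vogelius \cite{SV}. Falk and Neilan \cite{FN} removed mesh restrictions in the plane by imposing extra smoothness at vertices, and Ainsworth and Parker \cite{AP} proved that such elements are stable uniformly in the degree. Neilan \cite{Neilan} treated tetrahedra of fixed degree with velocities that are $C^2$ at vertices and $C^1$ along edges; see also \cite{CH}. Fixed-degree Scott--Vogelius elements of degree at least four were recently shown to be stable on Freudenthal meshes \cite{DMYZ,LL}. Tensor-product constructions are available on Cartesian grids and their smooth images \cite{Zhang,NS16,BFS,EH}, and the fast solver of \cite{LLY} also works on a box. General quadrilaterals have been treated by subdivision \cite{NS18}. The degree-independent spectral pairs of \cite{BM99} are not exactly divergence-free. We know of no earlier conforming, exactly divergence-free polynomial element on general hexahedral meshes without subdivision, even for a fixed degree.

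We make three contributions, all for $N\ge7$ and shape-regular trilinear meshes of a Lipschitz polyhedron. Firstly, we construct a conforming velocity space inside the Piola image of the polynomials used in \cite{QSY}. We prove that the divergence has a right inverse on an explicit pressure space, with a bound that depends only on the domain and on shape regularity (Theorem \ref{thm:main}). Secondly, we show that the divergence-free subspace has optimal approximation properties (Theorem \ref{thm:approx} and Proposition \ref{prop:sharp}). This gives error estimates for the Stokes problem and, on convex domains, for the curl-curl problem (Theorem \ref{thm:error}). Thirdly, we reduce the solution of the discrete problem to a preconditioner for the standard spectral-element Laplacian and to fast diagonalization on the reference cube (Theorem \ref{thm:solver}).

Several ingredients are borrowed. The pattern of vertex and edge smoothness is that of \cite{Neilan}, and lowering the degree of the edge gradient by one imitates the $C^1$ quadrilaterals of \cite{BS,KST}. Correcting the divergence first on the skeleton and then inside the elements goes back to \cite{SV}. Tensor products of commuting projections appear in \cite{BFS,EH}, and the simultaneous control of several Sobolev norms of polynomials is the subject of \cite{BDM}. The new points are a projection built by reflecting Legendre coefficients, and corrections of width $N^{-2}$ that stay within the given polynomial degree on non-affine elements.

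The paper proceeds as follows. Section 2 solves the divergence equation on the reference cube. Section 3 defines the method and establishes its stability, its error estimate and the solution algorithm. Section 4 gives an example showing that the order in $h$ is sharp, and Section 5 lists what remains open.

\section{A degree-independent right inverse of the divergence on the cube}

Let $I=(0,1)$ and $\hat K=[0,1]^3$. We write $\cP_m$ for the polynomials of total degree at most $m$, $\cQ_{a,b,c}$ for those of degrees at most $a,b,c$ in the three variables, and $\cQ_m=\cQ_{m,m,m}$. Put
\[
\cR_N=\cQ_{N,N-1,N-1}\times\cQ_{N-1,N,N-1}\times\cQ_{N-1,N-1,N}.
\]
After an affine change of variables, the three-dimensional space of \cite{QSY} consists of the divergence-free fields in $\cR_N$ with zero normal trace. The $L^2(S)$-norm is written $\|\cdot\|_S$, and $S$ is omitted when it is the whole domain. The notation $a\lesssim b$ means $a\le Cb$. In this section $C$ is an absolute constant.

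\subsection{Boundary-layer polynomials and a stable projection}
We use the classical inverse inequalities \cite{BM97}. For $p\in\cQ_m$ with $m\ge1$,
\begin{equation}\label{eq:inv}
\|\nabla p\|\lesssim m^2\|p\|,\qquad \|p\|_S\lesssim m^k\|p\|,
\end{equation}
where $S$ is a face ($k=1$), an edge ($k=2$) or a vertex ($k=3$) of $\hat K$. The same bounds hold on $I$, with $k=1$ for an endpoint.

\begin{lm}\label{lm:theta}
Let $r\in\{1,2\}$ and $m\ge2r+1$. There are $\theta_0,\dots,\theta_r\in\cP_m(I)$ such that, for $0\le i,j\le r$,
\[
\theta_i^{(j)}(0)=\delta_{ij},\qquad \theta_i^{(j)}(1)=0,\qquad \|\theta_i\|\lesssim m^{-2i-1}.
\]
\end{lm}
\begin{proof}
For $m\le4$ take the Hermite cubics. For $m\ge5$ it suffices to treat $r=2$. Put $k=\lfloor(m-2)/3\rfloor$ and
\[
\chi(t)=(1-t)^3\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^6,\qquad t=\sin^2\vartheta .
\]
This is a polynomial of degree $3k$ with $\chi(0)=1$ and $0\le\chi\le\min\{1,(k^2t)^{-3}\}$ on $I$. Hence $\|t^j\chi\|\lesssim k^{-2j-1}$ for $j\le2$. By Markov's inequality, the Taylor coefficients $c_j$ of $1/\chi$ at $0$ satisfy $|c_j|\lesssim k^{2j}$ for $j\le2$. The polynomials $\theta_i=(t^i/i!)\,\chi\sum_{j\le2-i}c_jt^j$ have all the stated properties.
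\end{proof}

Truncation of a Legendre series is not uniformly bounded in $H^1$, so the next lemma needs a different construction.

\begin{lm}\label{lm:proj}
For $N\ge4$ there are linear maps
\[
\Sigma_0:L^2(I)\to\cP_N\cap H_0^2(I),\qquad \Sigma_1:L^2(I)\to\cP_{N-1}\cap H_0^1(I),
\]
each bounded uniformly in $N$ on both $L^2(I)$ and $H_0^1(I)$. The map $\Sigma_1$ is the identity on $\cP_{N-1}\cap H_0^1(I)$, and $(\Sigma_0u)'=\Sigma_1u'$ for all $u\in H_0^1(I)$.
\end{lm}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\subsection{The divergence equation on the reference cube}
\begin{prop}\label{prop:cube}
Let $N\ge4$, and let $q\in\cQ_{N-1}$ have zero mean and vanish on the twelve edges of $\hat K$. There is $v\in\cR_N\cap H_0^1(\hat K)^3$, depending linearly on $q$, with $\dv v=q$ and $\|v\|_{H^1}\lesssim\|q\|$.
\end{prop}
\begin{proof}
We first remove the values of $q$ on the faces. For the face $f=\{x_1=0\}$, take $\theta_1$ from Lemma \ref{lm:theta} with $m=N$ and set $v_f=\theta_1(x_1)\,q(0,x_2,x_3)\,e_1$. Since $q$ vanishes on the edges, $v_f\in\cR_N\cap H_0^1(\hat K)^3$. Its divergence equals $q$ on $f$ and vanishes on the other five faces. By \eqref{eq:inv},
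\[
\|v_f\|_{H^1}\lesssim N^2N^{-3}\|q\|_f\lesssim\|q\|.
\]
Subtracting the divergences of six such fields, we may assume that $q=0$ on $\partial\hat K$. The mean of $q$ is still zero.

Choose $y\in H_0^1(\hat K)^3$, linear in $q$, with $\dv y=q$ and $\|y\|_{H^1}\lesssim\|q\|$ \cite{GR}. Define
\[
v=\big((\Sigma_0\otimes\Sigma_1\otimes\Sigma_1)y_1,\ (\Sigma_1\otimes\Sigma_0\otimes\Sigma_1)y_2,\ (\Sigma_1\otimes\Sigma_1\otimes\Sigma_0)y_3\big).
\]
Then $v\in\cR_N\cap H_0^1(\hat K)^3$ and $\dv v=(\Sigma_1\otimes\Sigma_1\otimes\Sigma_1)q=q$. To estimate $\partial_jv_i$, use the $H_0^1$-bound of Lemma \ref{lm:proj} in the variable $x_j$ and the $L^2$-bound in the other two. This gives $\|\partial_jv_i\|\lesssim\|\partial_jy_i\|$.
\end{proof}

\section{A divergence-free spectral-element method on hexahedral meshes}

\subsection{Meshes and approximation spaces}
Let $\Omega\subset\mathbb R^3$ be a bounded, connected Lipschitz polyhedron. For each plane $H$ containing a facet of $\Omega$, with unit normal $\nu_H$, put $\Gamma_H=\mathrm{Id}$ in the \emph{no-slip} case and $\Gamma_H=\nu_H^\intercal$ in the \emph{slip} case. One of the two cases is fixed for the whole boundary. Define
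\[
V=\{v\in H^1(\Omega)^3:\ \Gamma_Hv=0\text{ on every facet contained in }H,\text{ for all }H\},
\]
and $Z=\{v\in V:\dv v=0\}$. No nonzero constant belongs to $V$, so $\|\nabla v\|$ is equivalent to the $H^1$-norm on $V$.

A mesh is a partition of $\overline\Omega$ into elements $K=F_K(\hat K)$, where $F_K$ is a trilinear bijection with $J_K=\det DF_K>0$. Two distinct elements are disjoint or meet in a common vertex, edge or face. With $h_K=\operatorname{diam}K$ and $h=\max_Kh_K$, we assume only that
\begin{equation}\label{eq:shape}
|DF_K|\le\sigma h_K,\qquad |DF_K^{-1}|\le\sigma h_K^{-1}\qquad\text{on }\hat K.
\end{equation}
It follows that all derivatives of $F_K$ are $O(h_K)$, that boundedly many elements meet at a vertex, and that these have comparable sizes. From now on, implied constants depend only on $\Omega$ and $\sigma$, unless stated otherwise. Let $\omega_K$ be the union of the elements that meet a neighbour of $K$, where neighbours are elements that meet $K$. For a mesh vertex $z$ or edge $e$, let $\cH(z)$ or $\cH(e)$ be the set of planes of the boundary faces that contain it. This set is empty for interior vertices and edges.

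The Piola pull-back of $v$ is $\hat v_K=J_KDF_K^{-1}(v\circ F_K)$. It satisfies $\dv\hat v_K=J_K(\dv v)\circ F_K$. Fix
\[
N\ge7,\qquad n=N-2.
\]
The \emph{velocity space} $V_N$ consists of the fields $v\in V$ with the following properties.
\begin{enumerate}
\item[(a)] $\hat v_K\in\cR_N$ for each element $K$.
\item[(b)] On each face of $\hat K$, $v\circ F_K$ has degree at most $n$ in each variable.
\item[(c)] On each edge $e$, the gradient $\nabla v|_K$ is the same for all $K\supset e$, and is a polynomial of degree at most $n-1$ along $e$.
\item[(d)] At each vertex $z$, the Hessian $D^2v|_K(z)$ is the same for all $K\ni z$.
\end{enumerate}
The \emph{pressure space} $Q_N$ consists of the functions $q$ of zero mean on $\Omega$ such that $J_K(q\circ F_K)\in\cQ_{N-1}$ for each $K$, $q$ is single-valued and of degree at most $n-1$ on each edge, and $\nabla q$ is single-valued at each vertex. In the no-slip case we also require
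\begin{equation}\label{eq:qbc}
q|_e=0\ \text{ if }\#\cH(e)=2,\qquad q(z)=0,\ \nabla q(z)=0\ \text{ if }\#\cH(z)\ge3 .
\end{equation}
The divergence-free space is $Z_N=V_N\cap Z$. We shall also use the standard spectral-element space, its smooth part, and the bubble space:
\begin{gather*}
W_n=\{w\in V:\ w\circ F_K\in\cQ_n^3\text{ for all }K\},\qquad W_n^*=W_n\cap V_N,\\
B_N=\{b\in V:\ \hat b_K\in\cR_N\cap H_0^1(\hat K)^3\text{ for all }K\}.
\end{gather*}

\begin{prop}\label{prop:spaces}
If $w\circ F_K\in\cQ_n^3$, in particular if $w\in\cP_n^3$, then $\hat w_K\in\cR_N$. Moreover $B_N\subset V_N$ and $\dv V_N\subset Q_N$.
\end{prop}
\begin{proof}
The first component of $\hat w_K$ is $(\partial_2F_K\times\partial_3F_K)\cdot(w\circ F_K)$, and $\partial_2F_K\times\partial_3F_K\in\cQ_{2,1,1}^3$. The other components are analogous. A smooth field on $K$ that vanishes on $\partial K$ has zero gradient on the edges and zero Hessian at the vertices, so $B_N\subset V_N$.

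The last inclusion follows from (a), (c), (d) and the boundary condition. For \eqref{eq:qbc}, note that a matrix annihilating two distinct planes is zero, and that a quadratic polynomial vanishing on three distinct planes is zero.
\end{proof}

\subsection{Corrections at vertices and edges}
Let $\theta_0,\theta_1,\theta_2$ be given by Lemma \ref{lm:theta} with $r=2$ and $m=n$. We compose $F_K$ with symmetries of $\hat K$ when convenient. All constructions commute with dilations, so we state local estimates for $h_K=1$.

\smallskip\noindent\emph{Vertex lifting.}
Let $\varphi$ be continuous and piecewise smooth on the elements containing $z$. Suppose that $\varphi(z)=0$ and that $\varphi$ satisfies the boundary condition on the boundary faces containing $z$. On an element with $z=F_K(0)$, put
\[
(\cL_z\varphi)\circ F_K=\sum_{|\alpha|\le2}\partial^\alpha(\varphi\circ F_K)(0)\,\theta_{\alpha_1}(x_1)\theta_{\alpha_2}(x_2)\theta_{\alpha_3}(x_3),
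\]
and put $\cL_z\varphi=0$ on all other elements. The trace on a face containing $z$ is the two-variable version of this formula applied to the trace of $\varphi$. The trace on any other face is zero. Hence $\cL_z\varphi\in W_n$. On each element, $\cL_z\varphi$ has the same $2$-jet (Taylor polynomial of degree two) as $\varphi$ at $z$, and zero $2$-jets at the other vertices. By Lemma \ref{lm:theta}, \eqref{eq:inv} and the chain rule,
\begin{equation}\label{eq:Lz}
N^2\|\cL_z\varphi\|_K+\|\nabla\cL_z\varphi\|_K\lesssim\sum_{j=1}^2N^{-2j-1}\big|D^j\varphi|_K(z)\big|.
\end{equation}

\noindent\emph{Edge lifting.}
Parametrize an edge $e$ affinely by $t\in[0,1]$, and let $\tau$ be its unit tangent. On $K\supset e$, arrange that $e=\{F_K(0,0,t)\}$. Let $f_1$ and $f_2$ be the images of the faces $\{x_2=0\}$ and $\{x_1=0\}$. The vector $d_{f_i}(t)=\partial_iF_K(0,0,t)$ depends only on the face $f_i$ and on $e$, and it is affine in $t$.

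For each face $f\supset e$, let $\rho_f\in\cP_n(I)^3$ vanish with its first derivative at both endpoints, and let $\Gamma_H\rho_f=0$ if $f$ is a boundary face in $H$. Put
\[
(\cL_e\rho)\circ F_K=\theta_1(x_1)\theta_0(x_2)\rho_{f_1}(x_3)+\theta_0(x_1)\theta_1(x_2)\rho_{f_2}(x_3)
\]
on the elements containing $e$, and $\cL_e\rho=0$ elsewhere. The trace on $f_1$ is $\theta_1(x_1)\rho_{f_1}(x_3)$, and the trace on any face not containing $e$ is zero. Hence $\cL_e\rho\in W_n$. This field vanishes on all edges and has zero $2$-jets at all vertices. Its gradient vanishes on every edge other than $e$, and $(\nabla\cL_e\rho)\,d_f=\rho_f$ on $e$. As before,
\begin{equation}\label{eq:Le}
N^2\|\cL_e\rho\|_K+\|\nabla\cL_e\rho\|_K\lesssim N^{-2}\sum_{f\supset e}\|\rho_f\|_I .
\end{equation}

\noindent\emph{Admissible jets.}
Call a vector polynomial $T$ \emph{admissible at $z$} if $\Gamma_HT=0$ on $H$ for every $H\in\cH(z)$. Call a matrix $G$ \emph{admissible on $e$} if $\Gamma_HGd=0$ for every $H\in\cH(e)$ and every vector $d$ parallel to $H$.

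Let $w\in W_n$, and let $T_K^j$ be the homogeneous part of degree $j\in\{1,2\}$ of the Taylor expansion of $w|_K$ at $z$. For every $T$ that is homogeneous of degree $j$ in $x-z$, and for every matrix $G$ and point $x\in e$, we have
\begin{equation}\label{eq:adm}
\begin{aligned}
\dist(T,\text{admissible at }z)&\lesssim\max_{K\ni z}|T-T_K^j|,\\
\dist(G,\text{admissible on }e)&\lesssim\max_{K\supset e}\big|G-\nabla w|_K(x)\big|,
\end{aligned}
\end{equation}
in the Euclidean norms of the coefficient tensors. Indeed, the condition belonging to a plane $H$ is satisfied by $T_K^j$, or by $\nabla w|_K(x)$, when $K$ has the corresponding boundary face in $H$. The distance to the kernel of a linear map is at most a constant times the norm of the image. Only finitely many such maps occur, because $\Omega$ has finitely many facets.

\begin{lm}\label{lm:Pi}
There is a linear projection $\Pi$ of $W_n$ onto $W_n^*$ such that, for every element $K$ and every $\pi\in\cP_n^3$,
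\begin{equation}\label{eq:Pi}
N^2h_K^{-1}\|w-\Pi w\|_K+\|\nabla(w-\Pi w)\|_K\lesssim\|\nabla(w-\pi)\|_{\omega_K}.
\end{equation}
If the $2$-jets of $w$ at the vertices are single-valued, then $\Pi w$ has the same $2$-jets.
\end{lm}
\begin{proof}
The construction will not depend on $K$ or $\pi$. For the estimates, let $h_K=1$ and $\varepsilon=\|\nabla(w-\pi)\|_{\omega_K}$.

\emph{Step 1: vertices.} For each vertex $z$, fix an element $K_z\ni z$. Let $T_z$ be the sum of $w(z)$ and of the orthogonal projections of $T_{K_z}^1$ and $T_{K_z}^2$ onto the admissible homogeneous polynomials. Put
\[
w^1=w+\sum_z\cL_z(T_z-w).
\]
Then $w^1\in W_n$ has the single-valued, admissible $2$-jet $T_z$ at $z$. If the $2$-jets of $w$ are single-valued, they are admissible by \eqref{eq:adm}, and $w^1=w$.

Since $(w-\pi)\circ F_{K'}\in\cQ_n^3$, the inequalities \eqref{eq:inv} give
\begin{equation}\label{eq:jets}
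\big|D^j(w-\pi)|_{K'}(z)\big|\lesssim N^{2j+1}\varepsilon,\qquad j=1,2,
\end{equation}
for every $K'\subset\omega_K$ and every vertex $z$ of $K'$. Let $z$ be a vertex of a neighbour of $K$. Comparing two elements at $z$ through $\pi$ and using \eqref{eq:adm}, we obtain the same bound for $D^j(T_z-w)|_{K'}(z)$. By \eqref{eq:Lz}, on every neighbour $K'$ of $K$,
\[
N^2\|w^1-w\|_{K'}+\|\nabla(w^1-w)\|_{K'}\lesssim\varepsilon .
\]
In particular $\|\nabla(w^1-\pi)\|_{K'}\lesssim\varepsilon$, and \eqref{eq:jets} holds for $w^1$ on these elements.

\emph{Step 2: edges.} For each edge $e$, fix an element $K_e\supset e$. Project $\nabla w^1|_{K_e}$ orthogonally in $L^2(e)$ onto the matrix polynomials of degree $n-1$, and then pointwise onto the admissible matrices. Call the result $G^0$, and put
\[
G^1=G^0(\mathrm{Id}-\tau\tau^\intercal)+(\partial_\tau w^1)\tau^\intercal .
\]
Then $G^1$ has degree at most $n-1$ and $G^1\tau=\partial_\tau w^1$. It is admissible, because $\tau$ is parallel to each $H\in\cH(e)$ and $\Gamma_Hw^1=0$ on $e$.

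Let $\tilde\theta_0,\tilde\theta_1$ be given by Lemma \ref{lm:theta} with $r=1$ and $m=n-1$. For the endpoint $z$ at $t=0$, add to $G^1$ the term
\begin{equation}\label{eq:herm}
\sum_{j=0}^1\tilde\theta_j(t)\,\partial_t^j(\nabla T_z-G^1)(z),
\end{equation}
and add the corresponding term for the other endpoint. Call the result $G_e$. The matrices in \eqref{eq:herm} are admissible on $e$. They annihilate $\tau$, since $T_z$ is the $2$-jet of $w^1$. Thus $G_e$ is admissible, has degree at most $n-1$, satisfies $G_e\tau=\partial_\tau w^1$, and agrees with each $\nabla w^1|_{K'}$ to first order at both endpoints.

For a face $f\supset e$ of an element $K'$, put
\[
\rho_f^e=(G_e-\nabla w^1|_{K'})\,d_f .
\]
The vector $(\nabla w^1|_{K'})d_f$ is a derivative of the trace of $w^1$ on $f$ in the reference variables. So it does not depend on $K'$ and has degree at most $n$ in $t$. The product $G_ed_f$ also has degree at most $n$, because $d_f$ is affine. Hence $\rho^e$ is valid data for the edge lifting, and we define
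\[
\Pi w=w^1+\sum_e\cL_e\rho^e .
\]
On each element containing $e$, the gradient of $\Pi w$ along $e$ agrees with $G_e$ on the basis $\tau,d_{f_1},d_{f_2}$, and so equals $G_e$. The $2$-jets are unchanged. Therefore $\Pi w\in W_n^*$. If $w\in W_n^*$, then $G^0=G^1=G_e=\nabla w|_e$ and $\Pi w=w$.

It remains to estimate $\rho^e$ for an edge $e$ of $K$. By \eqref{eq:inv},
\[
\big\|\nabla(w^1-\pi)|_{K'}\big\|_e\lesssim N^2\varepsilon\qquad\text{for all }K'\supset e .
\]
The $L^2(e)$-projection reproduces $\nabla\pi$. Together with \eqref{eq:adm}, this gives $\|G^0-\nabla\pi\|_e\lesssim N^2\varepsilon$, and hence $\|G^1-\nabla\pi\|_e\lesssim N^2\varepsilon$. Apply the inverse inequalities on $e$ to the polynomial $G^1-\nabla\pi$, and apply \eqref{eq:jets} to $w^1$. We find
\[
|\partial_t^j(\nabla T_z-G^1)(z)|\lesssim N^{2j+3}\varepsilon,\qquad j=0,1 .
\]
So \eqref{eq:herm} has norm $\lesssim N^2\varepsilon$, and $\|\rho_f^e\|_I\lesssim N^2\varepsilon$. Now \eqref{eq:Le} yields \eqref{eq:Pi}.
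\end{proof}

\subsection{Stability independent of the mesh size and the degree}
\begin{thm}\label{thm:main}
Let the mesh satisfy \eqref{eq:shape} and let $N\ge7$. For slip and for no-slip conditions, there is a linear map $R:Q_N\to V_N$ such that
\[
\dv Rq=q,\qquad \|\nabla Rq\|\le C\|q\|,
\]
where $C$ depends only on $\Omega$ and $\sigma$. Consequently $\dv V_N=Q_N$ and
\[
\inf_{0\ne q\in Q_N}\ \sup_{0\ne v\in V_N}\frac{(\dv v,q)}{\|\nabla v\|\,\|q\|}\ge\frac1C .
\]
\end{thm}
\begin{proof}
Write $[v]_K^2=h_K^{-2}\|v\|_K^2+\|\nabla v\|_K^2$ and $[v]^2=\sum_K[v]_K^2$. We build $Rq$ as a sum of five fields, each linear in $q$.

\emph{Step 1: a first approximation.} Choose $y\in H_0^1(\Omega)^3$ with $\dv y=q$ and $\|\nabla y\|\lesssim\|q\|$. Let $y_h$ be its trilinear Cl\'ement interpolant with zero boundary values, so that $[y-y_h]\lesssim\|\nabla y\|$ \cite{GR}. Put $v_1=\Pi y_h$. Lemma \ref{lm:Pi} with $\pi=0$ gives $[y-v_1]\lesssim\|q\|$. The residual $r=q-\dv v_1$ belongs to $Q_N$, and $\|r\|\lesssim\|q\|$.

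\emph{Step 2: vertices.} Let $r_0+r_1$ be the $1$-jet of $r$ at $z$, where $r_1$ is linear in $x-z$. We choose a quadratic $T_z$, admissible at $z$, with $T_z(z)=0$ and $\dv T_z=r_0+r_1$.

If $z$ is interior, or in the slip case, take $T_z=(r_0/3+r_1/4)(x-z)$. For a boundary vertex in the no-slip case there are three possibilities.
\begin{itemize}
\item If $\cH(z)=\{H\}$, take $\nu_H$ times the primitive of $r_0+r_1$ in the direction $\nu_H$ that vanishes on $H$.
\item If $\cH(z)=\{H_1,H_2\}$, put $\ell_i=\nu_{H_i}\cdot(x-z)$. The boundary faces at $z$ form a cycle, so some edge at $z$ separates a face in $H_1$ from a face in $H_2$. By \eqref{eq:qbc}, $r_0=0$ and $r_1=c_1\ell_1+c_2\ell_2$. Take $T_z=\ell_1\ell_2\,a$, where $a$ is the shortest vector with $\nu_{H_1}\cdot a=c_2$ and $\nu_{H_2}\cdot a=c_1$.
\item If $\#\cH(z)\ge3$, then $r_0=r_1=0$ by \eqref{eq:qbc}. Take $T_z=0$.
\end{itemize}
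In all cases, for $K\ni z$ scaled to $h_K=1$, the inequalities \eqref{eq:inv} applied to $J_K(r\circ F_K)$ give
\[
|D^jT_z(z)|\lesssim|D^{j-1}r(z)|\lesssim N^{2j+1}\|r\|_K,\qquad j=1,2 .
\]
Put $v_2=\Pi\sum_z\cL_zT_z$. By \eqref{eq:Lz} and Lemma \ref{lm:Pi}, $[v_2]\lesssim\|r\|$, and $v_2$ has the $2$-jet $T_z$ at each $z$. Thus $r'=r-\dv v_2\in Q_N$ vanishes with its gradient at every vertex.

\emph{Step 3: edges.} For an interior edge, or in the slip case, put $A_e=(\mathrm{Id}-\tau\tau^\intercal)/2$. In the no-slip case put $A_e=\nu_H\nu_H^\intercal$ if $\cH(e)=\{H\}$, and $A_e=0$ if $\#\cH(e)=2$. Then $A_e$ is admissible and $A_e\tau=0$. Also $r'\operatorname{tr}A_e=r'$ on $e$, where the last case uses \eqref{eq:qbc}.

The polynomials $\rho_f^e=r'A_ed_f$ have degree at most $n$ and double zeros at the endpoints. Put $v_3=\sum_e\cL_e\rho^e$. On each edge $\nabla v_3=r'A_e$, so $v_3\in W_n^*$ and $\dv v_3=r'$ there. For $h_K=1$ we have $\|r'\|_e\lesssim N^2\|r'\|_K$ by \eqref{eq:inv}. Hence \eqref{eq:Le} gives $[v_3]\lesssim\|r'\|$.

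\emph{Step 4: element means.} Let $f$ be an interior face. On each adjacent element, arrange that $f$ is the image of $\{x_3=0\}$, and put
\[
\beta_f\circ F_K=x_1^2(1-x_1)^2x_2^2(1-x_2)^2(1-x_3).
\]
Extend $\beta_f$ by zero. Its gradient vanishes on all edges and its $2$-jets vanish at all vertices, so $c\beta_f\in W_n^*$ for $c\in\mathbb R^3$.

On $\{x_3=0\}$, the vector $\partial_1F_K\times\partial_2F_K$ is affine in $(x_1,x_2)$. By symmetry, $m_f=\int_f\beta_f\nu_f\,dS$ is a fixed nonzero multiple, up to sign, of the value of this vector at the centre of the face. Therefore $|m_f|\gtrsim h_K^2$, whether or not $f$ is planar.

Put $g=y-v_1-v_2-v_3$ and
\[
v_4=\sum_f\frac{m_f}{|m_f|^2}\,\beta_f\int_fg\cdot\nu_f\,dS .
\]
The trace inequality gives $|\int_fg\cdot\nu_f\,dS|\lesssim h_K^{3/2}[g]_K$, so $\|\nabla v_4\|\lesssim[g]\lesssim\|q\|$. The field $g-v_4$ has zero flux through every face, including the boundary faces.

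\emph{Step 5: element interiors.} The residual $r''=q-\dv(v_1+v_2+v_3+v_4)=\dv(g-v_4)$ vanishes on all edges and has zero mean on each element. Apply Proposition \ref{prop:cube} to $J_K(r''\circ F_K)$ and map the result to $K$ by the Piola transform. This gives $v_5\in B_N$ with $\dv v_5=r''$ and $\|\nabla v_5\|_K\lesssim\|r''\|_K$. The field $Rq=v_1+\dots+v_5$ has the required properties.
\end{proof}

\subsection{The approximation scheme and its error estimate}
For $u\in V$, define
\[
E_n(u)^2=\inf_{w\in W_n}\|\nabla(u-w)\|^2+\sum_K\inf_{\pi\in\cP_n^3}\|\nabla(u-\pi)\|_{\omega_K}^2 .
\]
The first term is the error of standard spectral elements, and the second is a local polynomial approximation error. Neither involves the divergence constraint.

\begin{thm}\label{thm:approx}
Under the assumptions of Theorem \ref{thm:main}, every $u\in Z$ satisfies
\begin{equation}\label{eq:best}
\inf_{v\in Z_N}\|\nabla(u-v)\|\lesssim E_n(u).
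\end{equation}
If $u\in V\cap H^{s+1}(\Omega)^3$ for an integer $2\le s\le N-2$, then
\begin{equation}\label{eq:rate}
E_n(u)\le C(\Omega,\sigma,s)\,(h/N)^s\,\|u\|_{H^{s+1}(\Omega)} .
\end{equation}
\end{thm}
\begin{proof}
Let $w\in W_n$ be the best approximation of $u$. Lemma \ref{lm:Pi}, the triangle inequality and the bounded overlap of the $\omega_K$ give $\|\nabla(u-\Pi w)\|\lesssim E_n(u)$. The field $v=\Pi w-R\dv\Pi w$ lies in $Z_N$. Since $\dv\Pi w=\dv(\Pi w-u)$, Theorem \ref{thm:main} proves \eqref{eq:best}.

For \eqref{eq:rate}, we use the estimate
\begin{equation}\label{eq:gll}
\|\phi-I_m\phi\|_{H^1(\hat K)}\le C_sm^{-s}\|\phi\|_{H^{s+1}(\hat K)},\qquad s\ge2,
\end{equation}
for Gauss--Lobatto interpolation $I_m$ in $\cQ_m$ \cite{BM97}. Extend $u$ boundedly to $H^{s+1}(\mathbb R^3)^3$. Enclose $\omega_K$ in a cube $C_K$ of side $O(h_K)$, and let $\pi_K\in\cP_s^3$ be an averaged Taylor polynomial of $u$ on $C_K$.

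The elementwise interpolant of degree $n$ belongs to $W_n$ and reproduces $\pi_K$, since $s\le n$. Apply \eqref{eq:gll} to $(u-\pi_K)\circ F_K$ for the first term of $E_n$. For the second term, apply it to $u-\pi_K$ on $C_K$ with $m=\lfloor n/3\rfloor$, noting that $\cQ_m\subset\cP_n$. By the Bramble--Hilbert lemma, both local errors are at most a constant times $(h_K/N)^s|u|_{H^{s+1}(C_K)}$. A point lies in boundedly many cubes $C_K$ of each dyadic size, so $\sum_Kh_K^{2s}\mathbf 1_{C_K}\lesssim h^{2s}$. Summation gives \eqref{eq:rate}.
\end{proof}

For $\kappa\in\mathbb R$ and $f\in L^2(\Omega)^3$, consider the problem of finding $u\in Z$ such that
\begin{equation}\label{eq:weak}
\cA(u,v):=(\nabla u,\nabla v)+\kappa(u,v)=(f,v)\qquad\forall v\in Z .
\end{equation}
In the no-slip case with $\kappa\ge0$, this is the generalized Stokes problem.

In the slip case, $(\nabla u,\nabla v)=(\curl u,\curl v)$ on $Z$, because $\Omega$ is a polyhedron \cite{CD}. If $\Omega$ is convex, every divergence-free field in $H(\curl)\cap H_0(\dv)$ belongs to $H^1$ \cite{ABDG}. So on a convex polyhedron, \eqref{eq:weak} is exactly the weak form used in \cite{QSY} for
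\[
\curl\curl u+\kappa u=f,\quad \dv u=0\ \text{ in }\Omega,\qquad \nu\cdot u=0,\quad \nu\times\curl u=0\ \text{ on }\partial\Omega,
\]
with $\dv f=0$. The approximation scheme is to find $u_N\in Z_N$ such that
\begin{equation}\label{eq:scheme}
\cA(u_N,v)=(f,v)\qquad\forall v\in Z_N .
\end{equation}
Let $0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $(\nabla u,\nabla v)=\lambda(u,v)$ on $Z$.

\begin{thm}\label{thm:error}
Let the assumptions of Theorem \ref{thm:main} hold, and suppose that $-\kappa$ is not one of the $\lambda_j$. If $\kappa<0$, suppose also that $h/N$ is below a threshold depending on $\Omega,\sigma,\kappa$. Then \eqref{eq:scheme} has a unique solution, it is pointwise divergence-free, and
\[
\|\nabla(u-u_N)\|\le C(\Omega,\sigma,\kappa)\,E_n(u).
\]
Moreover, for each $j$, the $j$-th eigenvalue on $Z_N$ converges to $\lambda_j$ as $h/N\to0$.
\end{thm}
\begin{proof}
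For $\kappa\ge0$, combine C\'ea's lemma with \eqref{eq:best}.

The functional $E_n$ is a seminorm with $E_n(u)\lesssim\|\nabla u\|$, and fields smooth up to the boundary are dense in $V$ (see \cite{CD} for the slip case). By \eqref{eq:rate} with $s=2$, $E_n$ tends to zero uniformly on compact subsets of $V$ as $h/N\to0$. The solution operator of \eqref{eq:weak} is compact from $L^2$ to $Z$. Hence, for $\kappa<0$ and small $h/N$, the duality argument of Schatz \cite{Schatz} gives a uniform inf-sup condition for $\cA$ on $Z_N$, and with it quasi-optimality. The eigenvalue statement follows from the min-max principle, since $Z_N\subset Z$.
\end{proof}

\begin{rem}
Let $p$ be the zero-mean Lagrange multiplier for the constraint in \eqref{eq:weak}, and let $p_N\in Q_N$ be its discrete counterpart. Let $P_N$ be the $L^2$-projection onto $Q_N$. Testing with $R(p_N-P_Np)$ gives
\[
\|p_N-P_Np\|\le C(\Omega,\sigma,\kappa)\,\|\nabla(u-u_N)\| .
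\]
In the no-slip case the discrete pressures vanish on the edges of $\Omega$, which can limit the accuracy of $P_Np$. The velocity estimate does not involve $p$.
\end{rem}

\begin{rem}
The space of all fields in $Z$ satisfying only (a) contains $Z_N$, so Theorems \ref{thm:approx} and \ref{thm:error} hold for it as well. On a single cube with slip conditions, this larger space is the one in \cite{QSY}, where an error estimate is given in two dimensions only.
\end{rem}

\subsection{Solution algorithm based on auxiliary problems}
Let $A:V_N\to V_N'$ represent $\cA$. Let $Dv$ be the vector of orthonormal Legendre coefficients of $h_K^{-3/2}\dv\hat v_K$, over all elements. Then $|Dv|$ is uniformly equivalent to $\|\dv v\|$, and \eqref{eq:scheme} is equivalent to the consistent singular system
\begin{equation}\label{eq:saddle}
\begin{pmatrix}A&D^\intercal\\ D&0\end{pmatrix}\begin{pmatrix}u_N\\ \mu\end{pmatrix}=\begin{pmatrix}f\\0\end{pmatrix}.
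\end{equation}
Fields and functionals can be stored element by element, so no basis of $V_N$, $Z_N$ or $Q_N$ is needed.

Suppose that $\cB_W:W_n'\to W_n$ is a symmetric preconditioner for the standard spectral-element Laplacian, with
\begin{equation}\label{eq:BW}
c_0\|\nabla w\|^2\le\langle\cB_W^{-1}w,w\rangle\le c_1\|\nabla w\|^2\qquad\forall w\in W_n .
\end{equation}
In the no-slip case this involves three scalar Dirichlet problems, for which degree-independent preconditioners are well studied; see, for example, \cite{Pavarino}.

\begin{algorithm}[ht]
\caption{Preconditioner for \eqref{eq:saddle}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A residual $(\ell,d)$ with $\ell\in V_N'$
\STATE Compute $w=\cB_W\Pi^\intercal\ell$.
\STATE Find $b\in B_N$ with $\sum_Kh_K^{-3}(\nabla\hat b_K,\nabla\hat\phi_K)_{\hat K}=\ell(\phi)$ for all $\phi\in B_N$, by fast diagonalization on each element.
\RETURN $(\Pi w+b,\ d)$
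\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:solver}
Under the assumptions of Theorem \ref{thm:error} and \eqref{eq:BW}, apply MINRES to \eqref{eq:saddle} with the preconditioner of Algorithm \ref{alg} and zero initial guess. The velocity iterates satisfy
\[
\|\nabla(u_N-u^{(k)})\|\le C\varrho^k\|f\|,
\]
where $C$ and $\varrho<1$ depend only on $\Omega,\sigma,\kappa,c_0,c_1$. Each step needs one application of $A$, one of $\cB_W$, and $O(N^4)$ further operations per element.
\end{thm}
\begin{proof}
By \eqref{eq:shape} and Poincar\'e's inequality, $h_K^{-3}\|\nabla\hat b_K\|^2$ is equivalent to $\|\nabla b\|_K^2$ for $b\in B_N$. By Lemma \ref{lm:Pi}, the map $(w,b)\mapsto\Pi w+b$ from $W_n\times B_N$ to $V_N$ is uniformly bounded.

We show that it has a uniformly bounded right inverse. A continuous function on $\partial\hat K$ of degree at most $n$ in each variable on each face has an extension in $\cQ_n$ whose $H^1$-norm is at most an absolute constant times its $H^{1/2}(\partial\hat K)$-norm \cite{BB,BDM}. Given $v\in V_N$, apply this on each element to the trace of $v\circ F_K$ minus its mean, and add the mean back. By (b), we obtain $w\in W_n$ with $w=v$ on all faces and $\|\nabla w\|_K\lesssim\|\nabla v\|_K$. Proposition \ref{prop:spaces} shows that $b=v-w\in B_N$, and hence that $w\in W_n^*$. So $v=\Pi w+b$ is a stable decomposition.

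By the auxiliary space lemma \cite{Xu}, the velocity block of the preconditioner is spectrally equivalent to the inverse of the operator of $(\nabla\cdot,\nabla\cdot)$ on $V_N$. The preconditioned operator leaves $V_N\times\operatorname{range}D$ invariant, and the iteration stays in this space. There, Theorem \ref{thm:main} gives a uniform inf-sup condition for $D$, and $\cA$ satisfies a uniform inf-sup condition on $\ker D=Z_N$. By Brezzi's theorem \cite{BBF}, the eigenvalues on this space lie in $[-C,-c]\cup[c,C]$. The standard MINRES bound gives the estimate.

Each component of the problem in line 2 is a separable Dirichlet Laplacian, which fast diagonalization solves in $O(N^4)$ operations \cite{LRT}. The maps $\Pi$ and $D$, the Piola pull-back on $W_n$, and their transposes consist of boundedly many one-dimensional operations per element, and cost $O(N^4)$ at most.
\end{proof}

\section{A representative example}
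Piola-mapped spaces are known to lose accuracy on non-affine hexahedra \cite{FGM}. The next example shows that the two degrees lost in \eqref{eq:rate} are due to this effect, and not to the smoothness or divergence constraints.

Divide $\Omega=(0,1)^3$ into congruent small cubes, and split each into eight elements. Then move the centre of each small cube in the third coordinate direction by a fixed small fraction of its side. These meshes satisfy \eqref{eq:shape} with a fixed $\sigma$.

\begin{prop}\label{prop:sharp}
Fix $N\ge7$. There are a divergence-free $u\in C_c^\infty(\Omega)^3$ and $c>0$ such that, on all sufficiently fine meshes of this family,
\[
\Big(\sum_K\|\nabla(u-v)\|_K^2\Big)^{1/2}\ge c\,h^{N-2}
\]
for every field $v$, continuous or not, with $\hat v_K\in\cR_N$ for all $K$.
\end{prop}
\begin{proof}
Up to translation and dilation, one element in each small cube is the image of $F(x)=(x_1,x_2,x_3(1+\epsilon x_1x_2))$ with a fixed $\epsilon\ne0$. In physical coordinates $\xi$, the field $u_0=\xi_3^{\,n+1}e_1$ is divergence-free. The first component of its pull-back is $x_3^{n+1}(1+\epsilon x_1x_2)^{n+2}$, which has degree $N$ in $x_2$. So the pull-back is not in $\cR_N$.

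The local space contains $\cP_n^3$ by Proposition \ref{prop:spaces}, and a translation changes $u_0$ only by a member of $\cP_n^3$. By scaling, the $H^1$-seminorm distance from $u_0$ to the local space is $c'h^{n+3/2}$ on each such element, with $c'>0$. Multiply a vector potential of $u_0$ by a cutoff and take the curl. This gives a divergence-free $u\in C_c^\infty(\Omega)^3$ equal to $u_0$ on a ball. The ball contains at least a constant times $h^{-3}$ such elements, and summation proves the claim.
\end{proof}

\section{Concluding remarks}
Tensor-product polynomials of degree $N\ge7$ support a conforming, pointwise divergence-free method on every shape-regular trilinear hexahedral mesh of a Lipschitz polyhedron, with stability independent of $h$ and $N$. The proof has two parts: a degree-independent solution of the divergence equation on the cube, and boundary-layer corrections that make the gradient single-valued along edges.

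Several questions remain. We have not treated lower degrees, curved edges, anisotropic elements or quadrature errors, and we report no computations. The dependence of the constants on $\kappa$ has not been tracked. Convexity is needed only to identify \eqref{eq:weak} with the curl-curl problem. It cannot simply be dropped there, because on nonconvex polyhedra the solution generally lies outside $H^1$, and $H^1$-conforming Galerkin approximations do not converge to it \cite{CD}.

\appendix
\section{Proof of Lemma \ref{lm:proj}}\label{app}
After an affine change of variables we work on $(-1,1)$. Let $L_k$ be the Legendre polynomials, and let $\mathcal D$ be the space of polynomials with double zeros at $\pm1$. We first construct a projection $\Sigma_0:\mathcal D\to\mathcal D\cap\cP_N$ with
\begin{equation}\label{eq:three}
\|(\Sigma_0u)^{(j)}\|\lesssim\|u^{(j)}\|,\qquad j=0,1,2 .
\end{equation}
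For $N<16$ the $L^2$-projection will do, by Poincar\'e's inequality and the equivalence of norms. Let $N\ge16$.

\smallskip\noindent\textbf{Step 1: norms in terms of moments.}
For $u\in\mathcal D$, put $a_k=(u,L_k)$, $b_k=(u',L_k)$ and $g_k=(u'',L_k)$. Then $\|u\|^2=\sum_k(k+\frac12)a_k^2$, and similarly for $u'$ and $u''$. The map $u\mapsto g$ is a bijection onto the finitely supported sequences with $g_0=g_1=0$. We have $u\in\cP_N$ if and only if $g_k=0$ for $k\ge N-1$.

Write $\Delta g_k=g_{k+1}-g_{k-1}$, and let terms with negative index be zero. The identity $(2k+1)L_k=L_{k+1}'-L_{k-1}'$ and integration by parts give
\begin{equation}\label{eq:diff}
\Delta g_k=-(2k+1)b_k,\qquad \Delta b_k=-(2k+1)a_k .
\end{equation}
Hence, for $k\ge1$,
\begin{equation}\label{eq:diff2}
\Delta^2g_k=(2k+1)^2a_k-2(b_{k+1}+b_{k-1}).
\end{equation}
Since $\|L_k'\|^2=k(k+1)$, and $\|L_k''\|\lesssim k^3$ by \eqref{eq:inv}, integration by parts also gives
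\begin{equation}\label{eq:point}
|b_k|\lesssim k\|u\|,\qquad |g_k|\lesssim k\|u'\|,\qquad |g_k|\lesssim k^3\|u\| .
\end{equation}
For $m=0,1,2$, define
\[
|g|_m^2=\sum_{i=0}^mN^{2i-4m+1}\sum_{N/4\le k\le3N}|\Delta^ig_k|^2 .
\]
Then
\begin{equation}\label{eq:window}
|g|_m\lesssim\|u^{(2-m)}\| .
\end{equation}
Indeed, the terms with $i=m$ are controlled by Parseval's identity and \eqref{eq:diff}--\eqref{eq:diff2}, with the moments $b_{k\pm1}$ in \eqref{eq:diff2} bounded by \eqref{eq:point}. For the terms with $i<m$, use \eqref{eq:diff} and \eqref{eq:point} for each of the $O(N)$ indices.

\smallskip\noindent\textbf{Step 2: reflection.}
We apply a discrete form of the reflection of Hestenes \cite{Hestenes} to each parity class. For $k_0\in\{N-1,N\}$, put $\gamma_j=g_{k_0+2j}$ and
\[
\gamma_j^*=\gamma_j,\qquad \gamma_{-j}^*=3\gamma_j-2\gamma_{2j}\qquad(j\ge0).
\]
Every difference of $\gamma^*$ of order $i\le2$ is a bounded combination of at most four differences of $(\gamma_j)_{j\ge0}$ of the same order, and each of the latter is used boundedly often. The only difference that straddles the origin is
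\[
\gamma_1^*-2\gamma_0^*+\gamma_{-1}^*=-2(\gamma_0-2\gamma_1+\gamma_2).
\]
Fix a smooth function $\chi$ equal to $1$ on $[0,\infty)$ and to $0$ on $(-\infty,-1/8]$, and put
\[
\tilde g_{k_0+2j}=\gamma_j-\chi(j/N)\,\gamma_j^* .
\]
Then $\tilde g_k=0$ for $k\ge N-1$, and $\tilde g_k=g_k$ for $k\le3N/4-1$. If $u\in\cP_N$, then $\tilde g=g$. So $\tilde g$ is the moment sequence of a polynomial $\Sigma_0u\in\mathcal D\cap\cP_N$, and $\Sigma_0$ is a projection.

A difference of order $i$ of $\chi(j/N)$ is $O(N^{-i})$, and all reflected indices that are used lie below $3N$. The discrete Leibniz rule therefore gives $|\tilde g|_m\lesssim|g|_m$ for $m=0,1,2$.

For $k\le N/2$, the three moments of $\Sigma_0u$ of index $k$ equal those of $u$, by \eqref{eq:diff}. For $N/2<k\le N$, solve \eqref{eq:diff}--\eqref{eq:diff2} for these moments in terms of differences of $\tilde g$. Using \eqref{eq:window}, we obtain
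\[
\|(\Sigma_0u)^{(2-m)}\|^2\lesssim\|u^{(2-m)}\|^2+|\tilde g|_m^2\lesssim\|u^{(2-m)}\|^2 ,
\]
which is \eqref{eq:three}.

\smallskip\noindent\textbf{Step 3: the commuting map.}
Let $\psi=\frac34(1-x^2)$. For a polynomial $\phi$ vanishing at $\pm1$, put $c=\int_{-1}^1\phi$ and $U(x)=\int_{-1}^x(\phi-c\psi)$. Then $U\in\mathcal D$, and we define
\[
\Sigma_1\phi=c\psi+(\Sigma_0U)' .
\]
By \eqref{eq:three} with $j=1,2$, this map is uniformly bounded in the norms of $L^2$ and $H_0^1$. It is the identity on $\cP_{N-1}\cap H_0^1$, and $\Sigma_1u'=(\Sigma_0u)'$ for $u\in\mathcal D$. Since $\mathcal D$ is dense in both $L^2$ and $H_0^1$, the two maps extend by continuity with the stated properties. \qed

\end{document}
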